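\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\id}{id}

\begin{document}

\title[The gain of Bayesian Wasserstein barycenters]{A Sharp Bound on the Gain of Bayesian Wasserstein Barycenters over the Empirical Measure}
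\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bayesian Wasserstein barycenter (BWB) is less dispersed than the Bayesian model average, and has been observed to lie closer to the true model. We determine how large such an advantage can be when it must hold at every true model. The benchmark is the empirical measure, which is the model average of the Bayesian bootstrap. On the real line, the smallest factor by which an estimator can multiply the expected squared $2$-Wasserstein error of the empirical measure, at all laws with finite variance simultaneously, is $1-(\kappa+o(1))/\sqrt n$, with an explicit constant $\kappa\approx1.652$. The lower bound holds for all estimators, hence for the BWB of any prior. It comes from a second-order expansion of the BWB of a logistic Gaussian prior. The bound is attained by an explicit smoothing of the empirical quantile function, with no assumption on the regularity of the true model.
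\end{abstract}

\maketitle

\section*{Introduction}

Suppose that a law $m$ is to be learnt from an i.i.d.\ sample $X_1,\dots,X_n$, and that errors are measured by the squared Wasserstein distance $W_2^2$. A posterior distribution over models can be summarized by its mean, the Bayesian model average (BMA), or by its Wasserstein barycenter \cite{AC}. The second choice is the \emph{Bayesian Wasserstein barycenter} (BWB) of Backhoff-Veraguas, Fontbona, Rios and Tobar \cite{BFRT}. They gave conditions for its consistency, proved that it is smaller than the BMA in convex order, and found in simulations that it is closer to the true model. On average over the prior it can be no worse, by definition. This leaves open how much can be gained if the gain has to hold \emph{whatever the true model is}.

The question has a natural benchmark. The empirical measure $m_n=\frac1n\sum_i\delta_{X_i}$ is the BMA of the Bayesian bootstrap \cite{Rubin}, the usual noninformative posterior. Let $\rho_n$ be the supremum of the numbers $\rho$ for which some estimator $\hat m$ satisfies
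\[
\E\,W_2^2(\hat m,m)\le(1-\rho)\,\E\,W_2^2(m_n,m)
\]
for every law $m$ on $\R$ with finite variance. Our main result is that
\[
\lim_{n\to\infty}\sqrt n\,\rho_n=\kappa:=\frac8\pi\int_0^{\sqrt{2\log2}}\big(2e^{-\xi^2}-e^{-\xi^2/2}\big)\,d\xi\approx1.652 .
\]
So a uniform gain exists, and no choice of prior can push it beyond $(\kappa+o(1))/\sqrt n$. The BWB of the Bayesian bootstrap falls short of this constant. At low frequencies near the median, the optimal rule moves twice as far from the BMA as that barycenter does.

Earlier work addresses other aspects of the problem. For parametric models, the BWB is computed in location--scale families in \cite{MS} and shown to be asymptotically efficient in \cite{RLM}. The risk of $m_n$ on the line is studied in depth in \cite{BL}, and minimax rates are found in \cite{SP,NWB}. Those rates compare worst cases up to constant factors, so they do not detect $\rho_n$. The closest results we know are on smoothed quantiles. Falk \cite{Falk} and Sheather and Marron \cite{SM} showed that kernel smoothing improves sample quantiles at second order, for a fixed smooth law. Golubev and Levit \cite{GL} found exact second-order minimax constants for distribution functions over smoothness classes, in the spirit of Pinsker \cite{Pinsker}. In those works the gain comes from assumed smoothness, and its size depends on that smoothness. Here none is assumed, and the gain comes from the geometry of the loss. Indeed, under the loss $\int(\hat F-F)^2d\nu$ on distribution functions, with $\nu$ a finite measure, $m_n$ is admissible \cite{CK}, so the analogue of $\rho_n$ is zero.

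Section \ref{sec:main} states the result and explains the constant. Section \ref{sec:lower} proves that no estimator can gain more. Sections \ref{sec:bulk} and \ref{sec:ends} construct an estimator that attains the bound, treating central and extreme quantiles in turn. Two lemmas on spacings are proved in Appendix \ref{app}.

\smallskip
{\bf Notation:}
\begin{itemize}
\item $\cW_2(\R)$ is the set of laws with finite variance. The symbols $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $L^2(0,1)$, and $m_n(k)=\int k\,dm_n$.
\item We set $h=n^{-1/2}$, $w(u)=\sqrt{u(1-u)}$, $a(\xi)=e^{-\xi^2/2}$ and $b_*=(2a-1)_+$. The variable $Z$ is standard normal and independent of everything else, and $\E_Z$ integrates over $Z$ only.
\item $Q$ is the quantile function of $m$. We take $X_i=Q(U_i)$ with $U_i$ i.i.d.\ uniform, so $m_n$ has quantile function $Q_n(u)=Q(U_{(\lceil nu\rceil)})$.
\item $R=R_n(m)=\E\,W_2^2(m_n,m)=\E\|Q_n-Q\|^2$. Comparing means gives $R\ge\Var(m)/n$.
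\end{itemize}

\section{Uniform improvement of the model average}\label{sec:main}

\begin{definition}
An estimator is a measurable map $\hat m:\R^n\to\cW_2(\R)$. For $\cM\subseteq\cW_2(\R)$, the uniform gain $\rho_n(\cM)$ is the supremum of the $\rho\le1$ for which some estimator satisfies $\E\,W_2^2(\hat m,m)\le(1-\rho)R_n(m)$ for all $m\in\cM$.
\end{definition}

We take barycenters over the whole of $\cW_2(\R)$. Since $W_2$ is the $L^2$ distance between quantile functions, the BWB has quantile function $\E[Q\mid X]$, where $X$ is the sample. When $m$ is drawn from the prior, the BWB minimizes the expected loss, and orthogonality gives
\begin{equation}\label{eq:pyth}
\E\,W_2^2(m_n,m)-\E\,W_2^2(\mathrm{BWB},m)=\E\big\|\E[Q\mid X]-Q_n\big\|^2 .
\end{equation}
We also recall that
\begin{equation}\label{eq:cov}
\E U_{(i)}=\frac i{n+1},\qquad \Cov(U_{(i)},U_{(j)})=\frac1{n+2}\,\Sigma\Big(\frac i{n+1},\frac j{n+1}\Big),
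\end{equation}
where $\Sigma(s,t)=\frac{s+t}2-st-\frac{|s-t|}2$.

\begin{example}\label{ex:BB}
The Bayesian bootstrap puts Dirichlet$(1,\dots,1)$ weights on the observations. Its BMA is $m_n$. The $u$-quantile of its BWB is the average of $X_{(1+I)}$ over $I\sim\mathrm{Bin}(n-1,u)$; see \cite{HP}. Let $m$ be uniform on $[0,1]$. By \eqref{eq:cov}, both quantile estimators have bias $O(1/n)$, and their variances are
\[
\frac{w(u)^2}n+O(n^{-2})\qquad\text{and}\qquad\frac{w(u)^2}n-\frac{\E|I-I'|}{2n^2}+O(n^{-2}),
\]
with $I'$ an independent copy of $I$. Now $\E|I-I'|\sim2w(u)\sqrt{n/\pi}$, $\int w=\pi/8$ and $\int w^2=1/6$. The relative gain of the BWB at this law is therefore asymptotic to $\frac34\sqrt{\pi/n}\approx1.329/\sqrt n$.
\end{example}

Let $\cM_0$ be the set of laws on $[0,1]$ with a smooth, strictly positive density.

\begin{theorem}\label{thm:main}
If $\cM_0\subseteq\cM\subseteq\cW_2(\R)$, then
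\[
\lim_{n\to\infty}\sqrt n\,\rho_n(\cM)=\kappa=\frac2\pi\int_0^\infty\frac{1-b_*(\xi)^2}{\xi^2}\,d\xi .
\]
\end{theorem}

An integration by parts gives the formula for $\kappa$ in the Introduction. For barycenters, the theorem reads as follows.

\begin{corollary}\label{cor}
For each $\eps>0$ there is $n_0$ such that the following hold for $n\ge n_0$.
\begin{itemize}
\item[a)] For every prior, possibly depending on $n$, there is $m\in\cM_0$ at which the risk of the BWB exceeds $(1-(\kappa+\eps)/\sqrt n)R_n(m)$.
\item[b)] Every finite set $\cM\subseteq\cM_0$ carries a prior whose BWB has risk at most $(1-(\kappa-\eps)/\sqrt n)R_n(m)$ at each $m\in\cM$.
\end{itemize}
\end{corollary}

\begin{proof}
Part a) is immediate. For b), projection onto $[0,1]$ does not increase risks. We may thus identify estimators with the $[0,1]$-valued elements of $L^2([0,1]^n\times(0,1))$ that are nondecreasing in the last variable. This set is convex and weakly compact, and each risk is convex and continuous on it. By the minimax theorem, some estimator minimizing the largest risk ratio over $\cM$ also minimizes a convex combination of these ratios. It is then a Bayes rule for some prior on $\cM$. The densities are positive, so it agrees almost everywhere with the BWB. Its largest ratio is at most $1-\rho_n(\cW_2(\R))$.
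\end{proof}

\begin{remark}
The following heuristic, which the proofs do not use, explains $\kappa$. Near the median, $Q_n$ is $Q$ shifted horizontally by $hZ/2$, plus a Brownian noise. Consider the frequency $2\xi/h$, at which the noise has power proportional to $\xi^{-2}$, and let $r$ be the signal-to-noise ratio. In units of the noise power, multiplying this component of $Q_n$ by $b\in[0,1]$ lowers the risk by
\[
r\,(1-b)(1+b-2a)+1-b^2 .
\]
As $r$ is arbitrary we need $b\ge2a-1$, and the best choice is then $b_*$. The BMA corresponds to $b=1$ and the BWB of Example \ref{ex:BB} to $b=a$. So $b_*$ is the reflection of the BMA through that BWB, truncated at zero.
\end{remark}

\begin{remark}
The bound $\limsup\sqrt n\rho_n\le\kappa$ also holds over $\cW_2(\R^d)$: place $\cM_0$ on a line and project the estimator onto it. We prove attainment only for $d=1$. The estimator that attains $\kappa$ on all of $\cW_2(\R)$ is not claimed to be the BWB of a prior.
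\end{remark}

\section{The BWB of a logistic Gaussian prior}\label{sec:lower}

In this section we show that $\limsup\sqrt n\,\rho_n(\cM_0)\le\kappa$. By \eqref{eq:pyth}, we need a prior whose BWB stays as close as possible to $m_n$. We use a logistic Gaussian prior \cite{Leonard}, with variances tuned frequency by frequency as in \cite{Pinsker,GL}. The posterior spread of a quantile has order $h$, which is the scale of Bernstein--von Mises theorems such as \cite{CR}. We need its posterior mean up to $o(h^{3/2})$.

\subsection{The prior}
Fix $\delta\in(0,1)$; constants in this section may depend on it. Put
\[
\beta(\xi)=\big(\min\{2-1/a(\xi),\,1-\delta\xi^{5/4}\}\big)_+ .
\]
This function is Lipschitz and nonincreasing, has bounded support, and equals $1-\delta\xi^{5/4}$ near zero. For $v\in[0,1]$ define
\[
I_v(\xi)=\frac{(1-\beta(\xi)a(v\xi))^2}{(1-\beta(\xi))\,\xi^2},\qquad K(v)=\frac2\pi\int_0^\infty I_v(\xi)\,d\xi .
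\]
Since $\beta\le a$, we have $I_v\le4(1-\beta)/\xi^2\le C\min(\xi^{-3/4},\xi^{-2})$, with $C$ independent of $\delta$. Moreover $(1-\beta a)^2/(1-\beta)=1-b_*^2$ when $\beta$ is replaced by $(2-1/a)_+$. By dominated convergence,
\begin{equation}\label{eq:K}
K\text{ is continuous, and }K(1)\to\kappa\text{ as }\delta\to0 .
\end{equation}

For $j\ge1$ let
\[
c_j(x)=\sqrt2\cos\pi jx,\qquad\psi_j(x)=\frac{\sqrt2\sin\pi jx}{\pi j},\qquad\xi_j=\frac{\pi jh}2,\qquad\beta_j=\beta(\xi_j).
\]
Take independent centered Gaussian variables $\theta_j$ with variances $h^2\beta_j/(1-\beta_j)$. These vanish for $j\ge C/h$. Set
\[
\theta=\sum_j\theta_jc_j,\qquad f=\frac{e^\theta}{\int_0^1e^\theta},\qquad\Delta=f-1-\theta .
\]
Given $\theta$, the sample is drawn from the density $f$ on $[0,1]$, with distribution function $F$ and quantile function $Q$. Let $F_n$ be the empirical distribution function. For $x,v\in[0,1]$ we shall use the kernels
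\[
d_x=\sum_j\beta_jc_j(x)c_j,\qquad k_{x,v}=\one_{[0,x]}-x-\sum_j\beta_ja(v\xi_j)\psi_j(x)c_j ,
\]
and the trigonometric polynomial $B=\sum_j\beta_jm_n(c_j)\psi_j$, defined on $\R$. Then
\begin{equation}\label{eq:B}
B'(x)=m_n(d_x),\qquad m_n(k_{x,v})=F_n(x)-x-\E_ZB(x+hvZ/2).
\end{equation}

\begin{lemma}\label{lem:kernels}
Uniformly in $x,v\in[0,1]$,
\begin{gather*}
\|d_x\|^2+\sup|d_x|\le C/h,\qquad\|d_x\|_{L^1}\le C\log n,\\
\|k_{x,v}\|^2\le Ch,\qquad\sup|k_{x,v}|\le C\log n,\qquad\|k_{x,v}\|_{L^1}\le Ch\log n .
\end{gather*}
\end{lemma}

\begin{proof}
We have $\int k_{x,v}=0$ and $\ip{k_{x,v}}{c_j}=(1-\beta_ja(v\xi_j))\psi_j(x)$. The $L^2$ and uniform bounds follow from this and the definitions. Next,
\[
k_{x,v}(z)=\sum_j\alpha_j\big(\sin\pi j(x+z)+\sin\pi j(x-z)\big),\qquad\alpha_j=\frac h2\,\frac{1-\beta_ja(v\xi_j)}{\xi_j},
\]
for almost every $z$. The function $(1-\beta(\xi)a(v\xi))/\xi$ has bounded variation on $(0,\infty)$, uniformly in $v$, and tends to zero at infinity. Summation by parts gives $|\sum_j\alpha_j\sin\pi jt|\le Ch/|\sin(\pi t/2)|$. Use this when $x+z$ and $x-z$ are at distance at least $h$ from $2\mathbb Z$, and the uniform bound otherwise. This gives the $L^1$ bound for $k_{x,v}$. The same argument applies to $d_x$, since $(\beta_j)$ is monotone.
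\end{proof}

We write $O_*(h^\alpha)$ for a random variable whose $L^p$ norm is $O(h^{\alpha-\eps})$ for all $p<\infty$ and $\eps>0$. For a random function, the notation refers to its supremum norm. Such bounds can be multiplied, and they are preserved by conditional expectation.

\begin{lemma}\label{lem:sizes}
\begin{itemize}
\item[a)] The functions $f-1$, $1/f-1$ and $B'$ are $O_*(h^{3/8})$, and $\Delta=O_*(h^{3/4})$.
\item[b)] Let $v:[0,1]\to[0,1]$ be measurable and write $k_x=k_{x,v(x)}$. Then $m_n(k_{X_1})=O_*(h^{3/2})$. For every bounded measurable $\lambda$,
\[
\E\big[\lambda(X_1)^2m_n(k_{X_1})^2\big]=\frac{h^3}4\int_0^1\lambda(x)^2K(v(x))\,dx+o(h^3).
\]
\end{itemize}
\end{lemma}

\begin{proof}
a) A trigonometric polynomial of degree $O(1/h)$ has supremum at most $C_ph^{-1/p}$ times its $L^p$ norm (Nikolskii's inequality). For such polynomials it is therefore enough to bound moments uniformly at each point. Since $\Var\theta_j\le Ch^{3/4}j^{-5/4}$, we get $\theta=O_*(h^{3/8})$. By Gaussian concentration, each moment of $\exp(\sup|\theta|)$ is bounded in $n$. As $\int\theta=0$, the claims on $f$ and $\Delta$ follow by Taylor expansion. Finally,
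\[
B'(x)=\ip\theta{d_x}+\ip\Delta{d_x}+\big(m_n(d_x)-\ip f{d_x}\big).
\]
The first term is Gaussian with variance $O(h^{3/4})$. By Lemma \ref{lem:kernels}, the second is $O_*(h^{3/4})$. The third is $O_*(h^{1/2})$, by the same lemma and Rosenthal's inequality given $\theta$.

b) Given $\theta$ and $X_1=x$, write
\[
m_n(k_x)=\frac{k_x(x)}n+\frac{n-1}n\ip\Delta{k_x}+\frac{n-1}n\ip\theta{k_x}+\zeta,\qquad\zeta=\frac1n\sum_{i\ge2}\big(k_x(X_i)-\ip f{k_x}\big).
\]
The first two terms are $O_*(h^{7/4})$. The term $\zeta$ is conditionally centered, with conditional variance $(1+O_*(h^{3/8}))h^2\|k_x\|^2$, and it is $O_*(h^{3/2})$ by Rosenthal's inequality.

The law of $(\theta,X_1)$ has density $f(x)=1+O_*(h^{3/8})$ with respect to the product of the prior and Lebesgue measure. Under that product, $\ip\theta{k_x}$ is a centered Gaussian given $x$. Its variance plus $h^2\|k_x\|^2$ equals
\[
h^2\sum_j\frac{\ip{k_x}{c_j}^2}{1-\beta_j}=\frac{h^4}4\sum_jI_{v(x)}(\xi_j)\,(1-\cos2\pi jx).
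\]
This is $O(h^3)$ uniformly in $x$, which gives the moment bound. The Riemann sums $h\sum_jI_v(\xi_j)$ tend to $K(v)$. For $0<x<1$ we also have $h\sum_jI_v(\xi_j)\cos2\pi jx\to0$. Indeed, the terms with $\xi_j<\eps$ contribute $O(\eps^{1/4})$, and the others contribute $O_{\eps,x}(h)$ by summation by parts. Dominated convergence in $x$ completes the proof.
\end{proof}

\subsection{Expansion of the barycenter}
Let $u$ be uniform on $(0,1)$ and independent of $(\theta,X)$. Put
\[
x=Q_n(u),\qquad y=Q(u),\qquad\cF=\sigma(X,u).
\]
Then $\E[y\mid\cF]$ is the $u$-quantile of the BWB. The triple $(\theta,m_n,x)$ has the law of $(\theta,m_n,X_1)$. Since $F(x)=U_{(\lceil nu\rceil)}$ and $F(y)=u$, Lemma \ref{lem:sizes}\,a) gives
\begin{equation}\label{eq:xy}
x-y=(U_{(\lceil nu\rceil)}-u)\big(1+O_*(h^{3/8})\big)=O_*(h),\qquad x=u+O_*(h^{3/8}).
\end{equation}

\begin{proposition}\label{prop:expansion}
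On the event $\{\frac14\le x\le\frac34\}$,
\[
\E[y\mid\cF]=x+m_n(k_{x,2w(x)})+O_*(h^{7/4}).
\]
\end{proposition}

\begin{proof}
We show first that $M=y+B(y)-u$ is nearly a centered Gaussian under the posterior. Let
\[
\ell_j=\beta_j\big(m_n(c_j)-\ip f{c_j}\big)-(1-\beta_j)\theta_j .
\]
If $\beta_j=0$ then $\ell_j=0$. Otherwise $\ell_j$ is $h^2\beta_j$ times the derivative $\partial_j$, with respect to $\theta_j$, of the log posterior density. The posterior has Gaussian tails, so integration by parts yields
\begin{equation}\label{eq:ibp}
\E[\ell_j\Psi\mid\cF]=-h^2\beta_j\,\E[\partial_j\Psi\mid\cF]
\end{equation}
for every bounded $\Psi$ that is $C^1$ in $\theta$ with derivatives of at most exponential growth.

We have $\ip f{c_j}=\theta_j+\ip\Delta{c_j}$ and $F(t)-t=\sum_j\ip f{c_j}\psi_j(t)$. Hence
\begin{equation}\label{eq:M}
\sum_j\ell_j\psi_j(y)=M+\ip\Delta{k_{y,0}}=M+O_*(h^{7/4}).
\end{equation}
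Differentiating $F(y)=u$ gives $\partial_jy=-\ip e{c_j}$, where
\[
e=(\one_{[0,y]}-u)f/f(y)=\one_{[0,y]}-u+O_*(h^{3/8}).
\]
Let $G\in C^1(\R)$ be bounded with bounded derivative. Apply \eqref{eq:ibp} to $\Psi=G(M/h)\psi_j(y)$ and sum over $j$:
\[
\E\Big[G(M/h)\sum_j\ell_j\psi_j(y)\Bigm|\cF\Big]=\E\big[hA_1G'(M/h)+h^2A_2G(M/h)\bigm|\cF\big].
\]
Here, by Lemmas \ref{lem:kernels} and \ref{lem:sizes} and by \eqref{eq:xy},
\begin{align*}
A_1&=(1+B'(y))\,\ip e{\one_{[0,y]}-y-k_{y,0}}=w(x)^2+O_*(h^{3/8}),\\
A_2&=\ip e{d_y}=O_*(1).
\end{align*}
Together with \eqref{eq:M}, this gives
\[
\Big|\E\Big[\frac MhG\Big(\frac Mh\Big)-w(x)^2G'\Big(\frac Mh\Big)\Bigm|\cF\Big]\Big|\le O_*(h^{3/4})\sup|G|+O_*(h^{3/8})\sup|G'| ,
\]
where the two $O_*$ terms do not depend on $G$.

The choice $G=1$ shows that $\E[M\mid\cF]=O_*(h^{7/4})$. Next, for every $1$-Lipschitz $H$, Stein's equation $G'(t)-tG(t)=H(t)-\E H(Z)$ has a solution with $|G|\le2$ and $|G'|\le1$ \cite[Lemma 2.4]{CGS}. On our event $w(x)^2\ge3/16$, so we may rescale this equation by $w(x)$. It follows that the conditional law of $M$ is within $O_*(h^{11/8})$ of the law of $hw(x)Z$ in the distance $W_1$. As $B$ is $\cF$-measurable and $B'=O_*(h^{3/8})$,
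\[
\E[B(x+M)\mid\cF]=\E_ZB(x+hw(x)Z)+O_*(h^{7/4}).
\]

Finally, $F_n(x)=u+O(h^2)$. By \eqref{eq:B}, \eqref{eq:xy} and Lemma \ref{lem:sizes},
\[
y-x-M=m_n(k_{x,0})+B(x)-B(y)+O(h^2)=O_*(h^{11/8}).
\]
Therefore $y=u+M-B(y)=F_n(x)+M-B(x+M)+O_*(h^{7/4})$. Take conditional expectations and use \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}: no estimator gains more]
We stretch the sample space near the median. Let $\lambda$ be a smooth probability density supported in $[\frac14,\frac34]$, and put
\[
\Lambda(t)=(1-h^2)\int_0^t\lambda+h^2t .
\]
This is a smooth diffeomorphism of $[0,1]$. The image $m$ of the density $f$ under $\Lambda$ is thus a random element of $\cM_0$, and we take its law as the prior. The observations $\Lambda(X_i)$ carry the same information as the $X_i$. The true and empirical $u$-quantiles are $\Lambda(y)$ and $\Lambda(x)$, and
\[
\Lambda(y)-\Lambda(x)=\lambda(x)(y-x)+O_*(h^2).
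\]
By \eqref{eq:xy} and \eqref{eq:cov}, the prior average of $R_n(m)$ is $h^2\int\lambda^2w^2+o(h^2)$. By Proposition \ref{prop:expansion} and Lemma \ref{lem:sizes}\,b), the right side of \eqref{eq:pyth} is $\frac14h^3\int\lambda^2K(2w)+o(h^3)$. No estimator has smaller average risk than the BWB, so
\[
\limsup_{n\to\infty}\sqrt n\,\rho_n(\cM_0)\le\frac{\int\lambda^2K(2w)}{4\int\lambda^2w^2}.
\]
Shrink the support of $\lambda$ to the point $\frac12$, and then let $\delta\to0$. By \eqref{eq:K}, the bound tends to $\kappa$.
\end{proof}

\section{Smoothing the central quantiles}\label{sec:bulk}

It remains to construct an estimator with relative gain close to $\kappa h$ at every $m\in\cW_2(\R)$. The difficulty is uniformity. An approximation error of order $hR$ is as large as the gain itself, and $Q$ may have jumps at all scales. We begin with a convenient version of the filter $b_*$.

\begin{lemma}\label{lem:filter}
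For each $\delta\in(0,1)$ there are $c>0$ and an even $\varphi\in C_c^\infty(\R)$ with integral one and Fourier transform $b$ such that
\begin{gather*}
\sigma(\xi):=(1-b(\xi))(1+b(\xi)-2a(\xi))\ge c\min(1,\xi^4),\\
\kappa_\varphi:=\iint\varphi(z)\varphi(z')|z-z'|\,dz\,dz'\ge\kappa-\delta .
\end{gather*}
\end{lemma}

\begin{proof}
Since $|z|=\frac2\pi\int_0^\infty(1-\cos\xi z)\xi^{-2}d\xi$, we have $\kappa_\varphi=\frac2\pi\int_0^\infty(1-b^2)\xi^{-2}d\xi$. For small $t>0$, the function $b_1=(1-t)b_*+ta$ makes this expression larger than $\kappa-\delta$. It also satisfies $1-b_1\ge1-a$ and $1+b_1-2a\ge t(1-a)$.

Multiply the inverse Fourier transform of $b_1$ by an even smooth cutoff at scale $T$, and normalize to get $\varphi$. Up to normalization, $b$ is the convolution of $b_1$ with a Schwartz approximate identity. So $b\to b_1$ uniformly as $T\to\infty$, and also in $C^2$ near zero, where $b_1$ is smooth. Both functions are even and equal one at zero. Hence $\sup|b-b_1|/\min(1,\xi^2)\to0$, and a large $T$ will do.
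\end{proof}

We smooth in the variance-stabilizing coordinate $x\in(0,\pi)$. Write $u_x=\sin^2(x/2)$ and $w_x=w(u_x)=du_x/dx$. With $\varphi$ as in Lemma \ref{lem:filter}, define
\[
SQ_n(u_x)=\int\varphi(z)\,Q_n(u_{x+hz})\,dz .
\]

\begin{proposition}\label{prop:bulk}
Let $\chi:(0,1)\to[0,1]$ be the square of a smooth function with compact support. Uniformly in $m\in\cW_2(\R)$,
\[
\E\int_0^1\chi\,\big[(Q_n-Q)^2-(SQ_n-Q)^2\big]\ge\kappa_\varphi h\,\E\int_0^1\chi\,(Q_n-Q)^2-o(h)R .
\]
\end{proposition}

\subsection{Comparison with a Gaussian shift}
Fix a compact interval $\mathcal I\subset(0,\pi)$ and let $x\in\mathcal I$. For $z$ in a bounded set, put $i(z)=\lceil nu_{x+hz}\rceil$ and define $A(z)$ by
\[
u_{x+hA(z)}=U_{(i(z))},\qquad x+hA(z)\in(0,\pi).
\]
For $F:\R\to\R$ let $|F|_*^2=\int F(t)^2e^{-|t|}dt$ and $H(F)=\int\varphi(z)F(A(z))\,dz$. We compare the quadratic forms
\[
G_x(F)=\E F(A(0))^2-\E H(F)^2,\qquad G^0(F)=\E F(Z)^2-\E(\varphi*F)(Z)^2 .
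\]
The first is the gain from smoothing at $x$. The second is the gain we would have if $A(z)$ were exactly $z+Z$. The point of the next lemma is that its last term only involves the distance from $F$ to linear functions.

\begin{lemma}\label{lem:local}
Uniformly in $x\in\mathcal I$, $q\in\R$ and $F$ with $|F|_*<\infty$,
\[
G_x(F)\ge G^0(F)+(\kappa_\varphi-o(1))\,h\,\E F(A(0))^2-o(1)\,|F-q\id|_*^2 .
\]
\end{lemma}

\begin{proof}
With $i=i(z)$, the variable $x+hA(z)$ has log-density
\[
(2i-1)\log\sin(y/2)+(2n-2i+1)\log\cos(y/2)+\text{const},\qquad0<y<\pi .
\]
Its mode solves $u_y=(i-\frac12)/n$, and so equals $x+hz+O(h^2)$. The second derivative is $-n$ at the mode and at most $-n/2$ everywhere. The third derivative is $O(n)$ on compact subsets of $(0,\pi)$. By Taylor's formula, the density $p_z$ of $A(z)-z$ satisfies
\begin{equation}\label{eq:llt}
\big|p_z(t)-(2\pi)^{-1/2}e^{-t^2/2}\big|\le Che^{-t^2/8},\qquad t\in\R .
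\end{equation}
Let $\iota(t)=(u_{x+ht}-u_x)/(hw_x)=t+O(ht^2)$ and write $F=q\iota+e$. We estimate in turn the three terms in the expansion of $(G_x-G^0)(F)$.

\emph{The term in $q^2$.} We have $hw_x\,\iota(A(z))=U_{(i(z))}-u_x$, and $\int\varphi(z)u_{x+hz}\,dz=u_x+O(h^2)$. By \eqref{eq:cov}, the variables $hw_x\,\iota(A(0))$ and $hw_xH(\iota)$ have means $O(h^2)$. Their variances are
\[
h^2w_x^2+O(h^4)\qquad\text{and}\qquad h^2\big(w_x^2-\tfrac12hw_x\kappa_\varphi\big)+O(h^4).
\]
Since $w_x\le\frac12$, we get $G_x(\iota)\ge h\kappa_\varphi-O(h^2)$. This is the variance reduction found in \cite{Falk}. On the other hand, $\varphi*\iota-\iota$ equals a constant of size $O(h)$ plus $O(h^2(1+|t|))$, while $\E\iota(Z)=O(h)$. Hence $G^0(\iota)=O(h^2)$.

\emph{The cross term.} For $i'\le i$ we have $\E[U_{(i')}\mid U_{(i)}]=(i'/i)U_{(i)}$, and there is a symmetric formula for $i'\ge i$. These give
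\[
\E[\iota(A(z'))\mid A(z)]=A(z)+z'-z+O(h)(1+A(z)^2).
\]
Integrate against $\varphi(z')$ and use \eqref{eq:llt}:
\[
\E[H(\iota)H(e)]=\int\varphi(z)\,\E[Ze(Z+z)]\,dz+O(h)|e|_* .
\]
Likewise $\E[\iota(A(0))e(A(0))]=\E[Ze(Z)]+O(h)|e|_*$. The same two expansions hold with $z+Z$ in place of $A(z)$. So the cross term is $O(h)|q|\,|e|_*$.

\emph{The term in $e$.} We claim that $(G_x-G^0)(e)=o(1)|e|_*^2$. For the first terms of the two forms this follows from \eqref{eq:llt}. By \eqref{eq:llt} again, the maps $e\mapsto H(e)$ and $e\mapsto(\varphi*e)(Z)$ are bounded from $|\cdot|_*$ to $L^2(\PP)$. On functions that vanish on $[-T,T]$, their norms tend to zero as $T\to\infty$, uniformly in $n$ and $x$. We may therefore assume that $e$ is supported in a fixed interval $[-T,T]$.

Let $\varphi_i=\int\varphi(z)\one_{\{i(z)=i\}}dz$ be the weight that $H$ gives to the $i$th order statistic. Uniformly in $i$,
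\[
nhw_x\varphi_i=\varphi(z_i)+o(1),\qquad z_i=\frac{i/n-u_x}{hw_x}.
\]
In particular $\varphi_i=O(h)$, so the diagonal terms of $\E H(e)^2$ contribute $O(h)|e|_*^2$. The other terms contribute $\iint e(t)e(t')\,k_n(t,t')\,dt\,dt'$, with
\[
k_n(t,t')=n(n-1)h^2\,w_{x+ht}\,w_{x+ht'}\,\E[\varphi_I\varphi_{I'}].
\]
Here $I,I'$ are the ranks of $u_{x+ht},u_{x+ht'}$ when these points are added to $n-2$ independent uniform variables. By the central limit theorem, $(z_I,z_{I'})$ converges in law to $(t+Z,t'+Z)$, along any sequence of points $x\in\mathcal I$. The kernels $k_n$ are bounded, so they converge in $L^2([-T,T]^2)$ to $\E[\varphi(t+Z)\varphi(t'+Z)]$. This is the kernel of the form $\E(\varphi*e)(Z)^2$, and the claim follows.

Using $h|q||e|_*\le h^{3/2}q^2+h^{1/2}|e|_*^2$, we have shown that
\[
G_x(F)-G^0(F)\ge(\kappa_\varphi-o(1))hq^2-o(1)|e|_*^2 .
\]
To finish, note that \eqref{eq:llt} gives $\E F(A(0))^2\le(1+o(1))q^2+Ch^{-1/2}|e|_*^2$, and that $|e|_*^2\le2|F-q\id|_*^2+Ch^2q^2$.
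\end{proof}

\subsection{Integrating over quantile levels}
The form $G^0$ can be negative at a single level. Once integrated over levels, it controls the error term of Lemma \ref{lem:local}.

\begin{proof}[Proof of Proposition \ref{prop:bulk}]
We may assume that $m$ is centered, so $\|Q\|^2\le nR$. Write $\chi(u_x)w_x=\omega(x)^2$, with $\omega$ smooth and supported in a compact interval $\mathcal I\subset(0,\pi)$. Choose a compact interval $\mathcal I'\subset(0,\pi)$ with $\mathcal I$ in its interior. Let $P(x)=Q(u_x)$ on $\mathcal I'$, extended to $\R$ by its values at the endpoints. Then
\begin{equation}\label{eq:P}
\sup P^2\le CnR,\qquad\int_\R(P(x+hd)-P(x))^2dx\le C(1+d^2)R\quad(d\in\R).
\end{equation}
The first bound follows from monotonicity. For the second, \eqref{eq:llt} gives $\PP(A(0)\ge1)\ge c$ for $x$ near $\mathcal I'$. Monotonicity then yields $\E(Q_n(u_x)-Q(u_x))^2\ge c(P(x+h)-P(x))^2$. This settles $d=1$, and the general case follows by monotonicity and the triangle inequality.

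Put $F_x(t)=\omega(x)(P(x+ht)-P(x))$. For $x\in\mathcal I$, the density of $U_{(i(z))}$ is $O(e^{-cn})$ outside $\{u_y:y\in\mathcal I'\}$. Hence the two expectations in the proposition equal $\int G_x(F_x)\,dx$ and $\int\E F_x(A(0))^2dx$, up to $O(h^2R)$. Let
\[
\Phi=\omega P,\qquad\mathcal N=\int\min(1,(h\xi)^4)\,|\hat\Phi(\xi)|^2d\xi .
\]
By Lemma \ref{lem:local}, it suffices to prove, for a suitable function $q$, that
\begin{align}
\int G^0(F_x)\,dx&\ge c\mathcal N-Ch^2R,\label{eq:coercive}\\
\int_{\mathcal I}|F_x-q(x)\id|_*^2\,dx&\le C\mathcal N+Ch^2R.\label{eq:rough}
\end{align}

We start with \eqref{eq:coercive}. If $F(0)=0$, then
\begin{multline*}
G^0(F)=\E(F(Z)-F(0))^2-\int\varphi(z)\,\E(F(Z+z)-F(0))^2dz\\
+\frac12\iint\varphi(z)\varphi(z')\,\E(F(Z+z)-F(Z+z'))^2dz\,dz'.
\end{multline*}
Thus $G^0(F)=\int(F(z)-F(z'))^2\nu(dz,dz')$ for a signed measure $\nu$ with finite absolute moments. This measure is invariant under $(z,z')\mapsto(-z,-z')$, and $\int(z-z')^2d\nu=G^0(\id)=0$. Write $d=z-z'$. By the symmetry of $\nu$,
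\[
\int G^0(F_x)\,dx=\iint\frac{\omega(t-hz')^2+\omega(t+hz)^2}2\,(P(t+hd)-P(t))^2\,dt\,d\nu .
\]
The fraction equals $\omega(t)\omega(t+hd)+O(h^2(z^2+z'^2))$. By \eqref{eq:P}, the error contributes $O(h^2R)$. With subscripts $0$ and $1$ for values at $t$ and $t+hd$, we have the localization identity (compare the IMS formula \cite{CFKS})
\[
\omega_0\omega_1(P_1-P_0)^2=(\Phi_1-\Phi_0)^2-(\omega_1-\omega_0)(\omega_1P_1^2-\omega_0P_0^2).
\]
The integral in $t$ of the last product is
\[
\int\omega P^2\,\big(2\omega-\omega(\cdot+hd)-\omega(\cdot-hd)\big)=-h^2d^2\int\omega\omega''P^2+O(h^4d^4\sup P^2).
\]
The term in $d^2$ integrates to zero against $\nu$, and the remainder contributes $O(h^2R)$. By Plancherel's theorem,
\begin{align*}
\int G^0(F_x)\,dx&=\int G^0\big(\Phi(x+h\,\cdot)-\Phi(x)\big)\,dx+O(h^2R)\\
&=\frac1{2\pi}\int\sigma(h\xi)|\hat\Phi(\xi)|^2d\xi+O(h^2R),
\end{align*}
because $(2-2a)-(1+b^2-2ab)=\sigma$. Lemma \ref{lem:filter} now gives \eqref{eq:coercive}.

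For \eqref{eq:rough}, write
\begin{multline*}
F_x(t)=\Phi(x+ht)-\Phi(x)-ht\,\omega'(x)P(x)\\
+O\big(h^2t^2\sup|P|+h|t|\,|P(x+ht)-P(x)|\big).
\end{multline*}
By \eqref{eq:P}, the remainder contributes $O(h^2R)$. Take $q=q_0-h\omega'P$, where $\hat q_0(\xi)=ih\xi\,a(h\xi)\hat\Phi(\xi)$. Then \eqref{eq:rough} follows from Plancherel's theorem and the bound $|e^{i\xi t}-1-i\xi t\,a(\xi)|\le C(1+t^2)\min(1,\xi^2)$.
\end{proof}

\section{Smoothing the extreme quantiles}\label{sec:ends}

Almost all of the risk may come from levels near $0$ and $1$, where the Gaussian approximation fails. There we use a different operator, whose relative gain can be made an arbitrarily large multiple of $h$. Fix $L\ge4$ and put
\[
g=\frac{Lw^2}{1+L^2w^2},\qquad\tau(v)=v-hg(v).
\]
Then $g\le w/2$, $g\le1/L$ and $|g'|\le L$. Also $g\ge Lw^2/2$ where $w\le1/L$. In this section $n$ is large in terms of $L$, and \emph{constants without a subscript are absolute}. In particular, $\tau$ is a diffeomorphism of $[0,1]$ with $\frac12\le\tau'\le2$. Consider the form
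\[
D(F)=\int_0^1\big(F(v)-F(\tau(v))\big)^2d\tau(v)=\ip{TF}F ,
\]
where $T$ is the nonnegative symmetric operator
\[
TF(u)=\tau'(u)\big(F(u)-F(\tau(u))\big)-\big(F(\tau^{-1}(u))-F(u)\big).
\]
Its norm on $L^2(0,1)$ is at most $C$.

\begin{proposition}\label{prop:ends}
There are absolute constants $\gamma,c_0>0$ such that, for $n\ge n_0(L)$ and every $m\in\cW_2(\R)$,
\[
R-\E\|Q_n-\gamma TQ_n-Q\|^2\ge c_0Lh\,\E\int_{\{w\le1/(4L)\}}(Q_n-Q)^2-h^2R .
\]
\end{proposition}

Let $N_s=\#\{i:U_i\le s\}$. For $1\le k<n$, the $k$th spacing is, almost surely,
\[
S_k=X_{(k+1)}-X_{(k)}=\int\one_{\{N_s=k\}}\,dQ(s).
\]
Put $s_k=(\E S_k)^2$ for $2\le k\le n-2$, and $s_k=\E S_k^2$ for $k=1$ and $k=n-1$.

\begin{proof}
Let $\mu=\E Q_n$. For $v\in(0,1)$ write $i=\lceil n\tau(v)\rceil$, $l=\lceil nv\rceil$ and $j=l-i$. Put
\[
Y(v)=Q_n(v)-Q_n(\tau(v))=S_i+\dots+S_{l-1},\qquad y(v)=\E Y(v).
\]
We compare all terms with
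\[
V=\E D(Q_n-\mu)=\int\Var Y(v)\,d\tau(v).
\]

\emph{Step 1: windows of spacings.} Let $J=\sqrt n\,g$. Then $|j-J(v)|\le1$, and $J$ changes by at most $Lg(v)\le1$ on $[\tau(v),v]$. The spacing $S_k$ occurs in $Y(v)$ exactly when $\tau(v)\le k/n<v$. The set of such $v$ has $d\tau$-measure $hg(k/n)$.

If $J(v)\le22$, then $j\le23$, and Lemma \ref{lem:spacings}\,a) gives
\begin{equation}\label{eq:short}
\E Y(v)^2\le C\Var Y(v).
\end{equation}
Suppose instead that $J(v)\ge20$. From $g\le w/2$ we get $4J(v)^2\le nv(1-v)$, so $i$ and $n+1-l$ are at least $3J(v)^2$. We apply Lemma \ref{lem:spacings}\,b) twice. First compare $(i,l)$ with $(i,l+1)$. Then compare it with the pair attached to $\tau(v)$, which is $(i-j',i)$ with $|j'-j|\le3$. This gives
\begin{equation}\label{eq:long}
J(v)(\E S_l)^2\le C\Var Y(v),\qquad\big(y(\tau(v))-y(v)\big)^2\le C\Var Y(v).
\end{equation}

\emph{Step 2: what $V$ controls.} We claim that
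\begin{equation}\label{eq:V}
h\sum_{k=1}^{n-1}g(k/n)s_k\le CV,\qquad\E D(Q_n)\le CV/h,\qquad\E\|TQ_n\|^2\le CV .
\end{equation}
Consider first the $k$ with $J(k/n)\le21$, which include $1$ and $n-1$. Integrate \eqref{eq:short} over the $v$ for which $S_k$ occurs in $Y(v)$, using $Y(v)\ge S_k\ge0$. Each $v$ is counted at most $23$ times. For the other $k$, integrate the first bound of \eqref{eq:long} over $v\in(\frac{k-1}n,\frac kn]$. Adding up proves the first claim.

By Cauchy--Schwarz, $y(v)^2\le j\sum_{i\le k<l}s_k$, and $j\le C/h$. So $D(\mu)\le CV/h$ by the first claim. As $\E D(Q_n)=V+D(\mu)$, the second claim follows.

For the third, $\E\|T(Q_n-\mu)\|^2\le\|T\|V$. Moreover $|\tau'-1|\le Lh$, so
\[
\|T\mu\|^2\le2\int\big(y(\tau(v))-y(v)\big)^2d\tau(v)+CL^2h^2D(\mu).
\]
The integral is at most $CV$. To see this, use \eqref{eq:long} where $J(v)\ge20$, and use \eqref{eq:short} at both $v$ and $\tau(v)$ elsewhere. The last term is at most $CL^2hV\le V$.

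\emph{Step 3: sampling almost preserves $D$.} For $0<t\le2$, let $D_t$ be the form defined by $\tau_t(v)=v-thg(v)$ in place of $\tau$. Expanding the square gives
\[
D_t(Q)=\iint\big(s\wedge s'-\tau_t(s\vee s')\big)_+\,dQ(s)\,dQ(s').
\]
So $D_t(Q)$ is convex and nondecreasing in $t$. The kernel vanishes if either argument is $0$ or $1$. Hence $D(Q_n)$ is given by the same integral, with $t=1$ and with $N_s/n,N_{s'}/n$ in place of $s,s'$ in the kernel.

Since $g''$ is bounded and $w^2\le C_Lg$, we have $\E g(N_s/n)\ge(1-\eps)g(s)$ with $\eps=C_L/n$. Jensen's inequality for the positive part therefore gives
\[
\E D(Q_n)\ge D_{1-\eps}(Q).
\]
For large $n$, the fifth iterate of $\tau_{1/2}$ lies below $\tau_2$. As $Q$ is monotone, the triangle inequality gives $D_2(Q)\le CD_{1/2}(Q)\le C\E D(Q_n)$. By convexity and \eqref{eq:V},
\[
D(Q)-\E D(Q_n)\le D_1(Q)-D_{1-\eps}(Q)\le\eps D_2(Q)\le C_LhV\le V/2 .
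\]

\emph{Step 4: the gain.} We have $2\ip{TQ_n}{Q_n-Q}=D(Q_n-Q)+D(Q_n)-D(Q)$ and $\E D(Q_n-Q)\ge V$. By Steps 2 and 3,
\[
R-\E\|Q_n-\gamma TQ_n-Q\|^2\ge\frac\gamma2V-C\gamma^2V\ge\frac\gamma4V
\]
for a small absolute $\gamma$. By \eqref{eq:V}, $V\ge cLh\sum_{w(k/n)\le1/L}w(k/n)^2s_k$. Lemma \ref{lem:risk}\,b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}: the bound is attained]
Fix $\delta\in(0,1)$ and take $\varphi$ from Lemma \ref{lem:filter}. Choose $L\ge4$ with $\delta c_0L\ge\kappa$, and then choose $\chi$ equal to one on $\{w\ge1/(4L)\}$. Define
\[
\hat Q=(1-\delta)\big(\chi\,SQ_n+(1-\chi)Q_n\big)+\delta\,(Q_n-\gamma TQ_n).
\]
Let $\hat m$ be the image of Lebesgue measure on $(0,1)$ under $\hat Q$. Then $W_2(\hat m,m)\le\|\hat Q-Q\|$, whether or not $\hat Q$ is monotone. Put $R_\chi=\E\int\chi(Q_n-Q)^2$. By convexity of the square and Propositions \ref{prop:bulk} and \ref{prop:ends},
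\begin{align*}
R-\E\,W_2^2(\hat m,m)&\ge(1-\delta)\kappa_\varphi hR_\chi+\delta c_0Lh(R-R_\chi)-o(h)R\\
&\ge\big((1-\delta)(\kappa-\delta)-o(1)\big)hR,
\end{align*}
uniformly in $m\in\cW_2(\R)$. Thus $\liminf\sqrt n\,\rho_n(\cW_2(\R))\ge\kappa$. Since $\rho_n(\cW_2(\R))\le\rho_n(\cM)\le\rho_n(\cM_0)$, the theorem follows from this and Section \ref{sec:lower}.
\end{proof}

\appendix
\section{Two lemmas on spacings}\label{app}

Both lemmas hold for every $m\in\cW_2(\R)$. The first rests on the Hammersley--Chapman--Robbins inequality \cite{ChR}, a form of Cauchy--Schwarz: for laws $\PP'\ll\PP$,
\[
(\E'Y-\E Y)^2\le\Big(\E\Big(\frac{d\PP'}{d\PP}\Big)^2-1\Big)\Var Y .
\]

\begin{lemma}\label{lem:spacings}
For $1\le i<l\le n$ let $Y_{i,l}=X_{(l)}-X_{(i)}$ and $\alpha(i,l)=(i,\,l-i,\,n+1-l)$.
\begin{itemize}
\item[a)] $\E Y_{i,l}^2\le2^{l-i+2}\Var Y_{i,l}$.
\item[b)] Let $\alpha=\alpha(i,l)$ and $d=\alpha(i',l')-\alpha$. If $|d_r|\le\alpha_r/4$ for $r=1,2,3$, then
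\[
(\E Y_{i',l'}-\E Y_{i,l})^2\le\Big(\exp\Big(6\sum_{r=1}^3\frac{d_r^2}{\alpha_r}\Big)-1\Big)\Var Y_{i,l}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The variable $Y_{i,l}$ is the increment of $Q$ over the interval $(U_{(i)},U_{(l)})$. The endpoints of this interval have density proportional to $s^{i-1}(t-s)^{l-i-1}(1-t)^{n-l}$ on $\{s<t\}$.

a) Replace the interval by its left or right half, with probability $\frac12$ each. This halves the expected increment. By a change of variables, the new density is at most $2^{l-i}$ times the old one. Hence $\frac14(\E Y_{i,l})^2\le(2^{l-i}-1)\Var Y_{i,l}$, which gives the claim.

b) Take for $\PP'$ the law of $(U_{(i')},U_{(l')})$. The second moment of the likelihood ratio is
\[
\prod_{r=1}^3\frac{\Gamma(\alpha_r+2d_r)\Gamma(\alpha_r)}{\Gamma(\alpha_r+d_r)^2}.
\]
For $t\ge\alpha_r/2\ge\frac12$ we have $(\log\Gamma)''(t)\le1/t+1/t^2\le6/\alpha_r$, and the bound follows.
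\end{proof}

\begin{lemma}\label{lem:risk}
Let $n\ge4$ and let $s_k$ be as in Section \ref{sec:ends}. There is an absolute constant $C$ such that:
\begin{itemize}
\item[a)] $R\le C\sum_{k=1}^{n-1}w(k/n)^2s_k$;
\item[b)] for each $L\ge4$ there are $C_L,c_L>0$ with
\[
\E\int_{\{w\le1/(4L)\}}(Q_n-Q)^2\le C\sum_{w(k/n)\le1/L}w(k/n)^2s_k+C_Le^{-c_Ln}R .
\]
\end{itemize}
\end{lemma}

\begin{proof}
a) Let primes refer to an independent sample. Since $m=\E m_n'$ and $W_2^2$ is convex in each argument,
\[
R\le\E\,W_2^2(m_n,m_n')=\frac2n\sum_i\Var X_{(i)}\le\frac4n\iint_{s\le t}\E(N_s-N_t')_+\,dQ(s)\,dQ(t).
\]
The last step uses $\Cov(\one_{\{N_s<i\}},\one_{\{N_t<i\}})=\PP(N_s\ge i)\PP(N_t<i)$ for $s\le t$.

The variable $N_s-N_t'$ is a sum of $n$ independent steps in $\{-1,0,1\}$. A step equals $1$ with probability $p=s(1-t)$ and $-1$ with probability $p'=t(1-s)\ge p$. Let $\Xi$ be the sum of $n-1$ steps. By exchangeability,
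\[
\tfrac1n\E(N_s-N_t')_+=p\,\PP(\Xi\ge0)-p'\,\PP(\Xi\ge2)\le p\,\PP(\Xi\in\{0,1\}).
\]
The law of $\Xi$ is log-concave and $\PP(\Xi=1)\le\PP(\Xi=-1)$, so $\PP(\Xi=1)\le\PP(\Xi=0)$. Writing $b_{n,k}(s)=\PP(N_s=k)$, we obtain
\[
R\le8\sum_{k=0}^{n-1}\iint_{s\le t}s(1-t)\,b_{n-1,k}(s)\,b_{n-1,k}(t)\,dQ(s)\,dQ(t).
\]
For $1\le k\le n-2$, the integrand equals $\frac{(k+1)(n-k)}{n^2}b_{n,k+1}(s)b_{n,k}(t)$. Its integral is at most
\[
\frac{(k+1)(n-k)}{n^2}\,\E S_{k+1}\,\E S_k\le w\Big(\frac kn\Big)^2s_k+w\Big(\frac{k+1}n\Big)^2s_{k+1}.
\]
For $k=0$, the integrand is at most $s(1-t)^{n-1}=\frac1n\PP(N_s=N_t=1)$, so its integral is at most $s_1/n$. Likewise the term $k=n-1$ is at most $s_{n-1}/n$.

b) Write $Q=Q^1+Q^2$ with both parts nondecreasing, where $dQ^1$ is the restriction of $dQ$ to $\{w\le1/(2L)\}$. Then $Q^2$ is constant on each of these two end intervals, and its squared oscillation is at most $C_L\Var(m)$. If $w(u)\le1/(4L)$, Hoeffding's inequality shows that $Q^2(U_{(\lceil nu\rceil)})=Q^2(u)$ outside an event of probability $C_Le^{-c_Ln}$. The left side of b) is therefore at most twice the risk $R$ associated with $Q^1$, plus $C_Le^{-c_Ln}\Var(m)$.

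Apply a) to $Q^1$, whose spacings are at most those of $Q$. If $w(k/n)>1/L$ and $w(s)\le1/(2L)$, then
\[
b_{n,k}(s)=\frac{n(n-1)}{k(n-k)}\,w(s)^2\,b_{n-2,k-1}(s)\le C_Le^{-c_Ln}w(s)^2 .
\]
Since $\int w^2dQ=\frac12\E|X_1-X_2|\le\sqrt{\Var(m)}$, these $k$ contribute at most $C_Le^{-c_Ln}\Var(m)$. Finally use $\Var(m)\le nR$ and decrease $c_L$.
\end{proof}

\end{document}
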